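\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\def\cX{{\cal X}}\def\cZ{{\cal Z}}\def\cB{{\cal B}}
\def\cP{{\cal P}}\def\cS{{\cal S}}\def\cC{{\cal C}}
\def\wh{\widehat}\def\wt{\widetilde}\def\pr{\mathrm{pr}}
\def\R{\mathbb R}
\allowdisplaybreaks

\begin{document}
\title{Optimal rates for nonlinear quantile regression\\ with normal measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a general parametric quantile regression can be estimated when bounded covariates are observed with normal error and only one quantile level is modelled. Li, Ma and Wang (2026) state that the root-$n$ rate is attainable. We show that no estimator can satisfy that statement, and we replace it by two sharp theorems. When the conditional distribution of the response is H\"older smooth, we describe up to constants the set of parameters that cannot be distinguished from the truth, and we give an estimator that attains this limit without knowing the smoothness. The rates are logarithmic, and they depend on the critical points of the regression function. When the conditional distribution is as smooth as a normal law, the minimax rate for a polynomial regression function of degree $D$ is $n^{-1/(2D)+o(1)}$, whatever the error variance, and no polynomial rate exists for a transcendental entire function. The results allow several mismeasured covariates, error-free covariates and an estimated error covariance.
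\end{abstract}

\section{Introduction}
Quantile regression (Koenker and Bassett, 1978) describes one quantile of a response and leaves the rest of its conditional distribution unspecified. This freedom becomes costly when a covariate is observed with error. The error mixes the conditional distributions belonging to different covariate values, so their unspecified parts affect the quantile of interest. In mean regression the cost can be small. With normal measurement error, polynomial, exponential and cosine regressions all have root-$n$ consistent estimators (Butucea and Taupin, 2008).

Most work on the quantile problem concerns linear models. He and Liang (2000) use spherical symmetry of the regression and measurement errors. Wei and Carroll (2009) use linearity at every quantile level. Firpo, Galvao and Song (2017) estimate the law of the latent covariate by deconvolution, and Wang, Stefanski and Zhu (2012) correct a smoothed check loss at a single level. Schennach (2008) treats nonparametric quantile functions with the help of an instrument. The closest work to ours is Li, Ma and Wang (2026). They consider a general analytic regression function, smooth the quantile score, and remove the measurement error by the complex-variate device of Stefanski (1989). Their Theorem 2.1 asserts root-$n$ asymptotic normality.

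The deconvolution literature gives reason to doubt this rate. Normal error leads to logarithmic rates under finite smoothness (Carroll and Hall, 1988; Fan, 1991), and even an unconditional quantile is hard to recover from noisy data (Hall and Lahiri, 2008). Bounded support improves the resolution to $\log\log n/\log n$ (Meister, 2007; Wu and Yang, 2020); see Goldenshluger and Tsybakov (2004) for estimation of an endpoint. Very smooth targets can have polynomial rates (Butucea and Tsybakov, 2008; Kim and Sen, 2026). These results do not settle the regression problem, where the quantile restriction holds at every covariate value and an estimator may use whichever values are most informative. We know of no earlier matching upper and lower bounds for a nonlinear model.

We give such bounds, and they show that the shape of the regression function determines the rate. Under H\"older smoothness, Theorem \ref{th:holder} shows that the information comes from places where the function varies least over a resolution cell. Different coefficients can then have different rates. Under supersmoothness, Theorem \ref{th:super} shows that the minimax exponent depends on the function only through its degree. In particular, with normal-type regression errors the root-$n$ rate is recovered up to a factor $n^{o(1)}$ for linear models, while the best rate for a quadratic model is $n^{-1/4+o(1)}$.

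Correcting polynomial approximations for upper bounds, and matching moments for lower bounds, are established techniques (Cai and Low, 2011; Wu and Yang, 2020). The main new difficulty is to match moments while keeping the quantile restriction exact along a curved surface.

\section{Methods}
\subsection{Model and Method}\label{sec:method}
Fix $\tau\in(0,1)$. We observe $n$ independent copies of $(W,Z,Y)$, where
\[
Y=m(X,Z,\beta)+\epsilon,\qquad \pr(\epsilon\le0\mid X,Z)=\tau,\qquad W=X+\Sigma^{1/2}U.
\]
Here $U\sim N(0,I_d)$ is independent of $(X,Z,Y)$. The matrix $\Sigma$ is positive definite, and is known until Section \ref{sec:sigma}. The covariate $X$ ranges over a known box, which we rescale to $\cX=[-1,1]^d$. The error-free covariate lies in a compact set $\cZ\subset\R^q$, and $\beta$ lies in a compact set $\cB$ with nonempty interior. We write $m_b=m(\cdot,\cdot,b)$, use $|\cdot|$ for the maximum norm, and let $R\ge1$ bound $|m|$ on $\cX\times\cZ\times\cB$. The conditional distribution function and density of $Y$ are $F(y\mid x,z)$ and $f(y\mid x,z)$.

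If $g(x,z,y)$ is a polynomial in $x$, define, following Stefanski (1989),
\[
\cC g(w,z,y)=E\,g(w+\sqrt{-1}\,\Sigma^{1/2}V,z,y),\qquad
\wh Eg=n^{-1}\sum_{i=1}^n\cC g(W_i,Z_i,Y_i),
\]
where $V\sim N(0,I_d)$. The law of $U+\sqrt{-1}\,V$ is invariant under multiplication by a complex number of modulus one, so its nonconstant monomials have mean zero. Hence $\wh Eg$ is unbiased for $Eg(X,Z,Y)$. Both of our estimators replace the indicator in the quantile score by a polynomial in $x$. Their optimizations run over fixed $n^{-1}$-nets of $[-\pi,\pi]^d$, $\cZ$ and $\cB$ with polynomially many points. They are defined for large $n$.

\paragraph{A local estimator.}
Write $x=\cos\theta$ coordinatewise, and put $M(\theta,z,b)=m(\cos\theta,z,b)$. Polynomials of degree $N$ resolve cells of width $1/N$ in $\theta$. The oscillation of the regression function over such a cell is
\[
\omega_N(\theta,z,b)=\max_{|u|\le1}|M(\theta+u/N,z,b)-M(\theta,z,b)|.
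\]
Let $k$ be such that, at every point, some $\theta$-derivative of $M$ of order between $1$ and $k$ is nonzero. It exists under Condition (C1) below. Fix an integer $r\ge2$, and set
\[
\nu=(k+1)r+d,\qquad N=\Big\lfloor\frac{\log n}{2(d\nu+r)\log\log n}\Big\rfloor,\qquad
J(t)=\Big\{\frac{\sin(Nt/2)}{N\sin(t/2)}\Big\}^{2\nu}.
\]
The Jackson kernel $J$ gives a nonnegative weight
\[
J_{\theta,z}(x,z')=I(|z'-z|\le N^{-kr})\prod_{l=1}^d\{J(\arccos x_l-\theta_l)+J(\arccos x_l+\theta_l)\},
\]
which is a polynomial in $x$ of degree at most $d\nu N$. Degree always means total degree.

Given $(\theta,z,b)$, abbreviate $M=M(\theta,z,b)$ and $\omega=\omega_N(\theta,z,b)$. Let $\wt m$ be a best uniform approximation to $m(\cdot,z,b)$ on $\cX$ of degree at most $N$. Let $\ell_0,\dots,\ell_{r-1}$ be the Lagrange polynomials for the nodes $0,\dots,r-1$. We interpolate the indicator between $r$ fixed thresholds:
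\[
\Psi(x,y)=\sum_{j=0}^{r-1}\ell_j\Big\{\frac{\wt m(x)-M}{\omega}\Big\}I(y\le M+j\omega)-\tau,\qquad
\wh S(\theta,z,b)=\frac{\wh E(J_{\theta,z}\Psi)}{\wh EJ_{\theta,z}}.
\]
We set $\wh S=1$ if the denominator vanishes. The estimator makes these local scores smaller than the highest possible power of $\omega_N$:
\begin{equation}\label{eq:local}
\wh\beta=\arg\max_b\ \min_{\theta,z}\ \frac{\log|\wh S(\theta,z,b)|}{\log\omega_N(\theta,z,b)}.
\end{equation}

\paragraph{A global estimator.}
Suppose that $m$ is a polynomial in $x$ of degree at most $D$, and let $\gamma>1$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. Let $H(t)$ be the integral over $(-\infty,t]$ of the kernel with Fourier transform $\chi$. Put
\[
T=(\log n)^{1/\gamma}\log\log n,\quad K=\Big\lceil\frac{\log n}{D\log\log n}\Big\rceil,\quad
Q(t,y)=\sum_{j=0}^K\frac{H^{(j)}(-Ty)(Tt)^j}{j!}.
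\]
Thus $Q$ is a Taylor polynomial of the smoothed indicator $H\{T(t-y)\}$. With $\xi_{b,b'}=(m_b-m_{b'})/|b-b'|$, define
\begin{equation}\label{eq:global}
\wt\beta=\arg\min_b\ \max_{b'\ne b}\ \big|\wh E[\{Q(m_b,y)-\tau\}\xi_{b,b'}]\big|.
\end{equation}

\subsection{Theory}
For $\alpha>1$, let $\|g\|_\alpha$ be the sum of the supremum norms of the derivatives of $g$ of orders $0,\dots,\lceil\alpha\rceil-1$ and the H\"older seminorm of the last of these, with exponent $\alpha-\lceil\alpha\rceil+1$. We use the following conditions, in which $L\ge1$.
\begin{enumerate}[label=(C\arabic*)]
\item The function $m$ is infinitely differentiable near $\cX\times\cZ\times\cB$. At each point of this set, some $x$-derivative of positive order is nonzero.
\item For some $c>0$, $\max_{\cX\times\cZ}|m_b-m_{b'}|\ge c|b-b'|$ for all $b,b'\in\cB$.
\item The density $\mu(x\mid z)$ of $X$ given $Z=z$ lies in $[1/L,L]$ on $\cX$. Also $\pr(|Z-z|\le t)\ge t^q/L$ for $z\in\cZ$ and $0<t\le1$.
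\item For all $(x,z)$, $F\{m_\beta(x,z)\mid x,z\}=\tau$, and $f(y\mid x,z)\ge1/L$ when $|y-m_\beta(x,z)|\le1/L$.
\item For all $(x,z)$, $\|F(\cdot\mid x,z)\|_\alpha\le L$.
\item For all $(x,z)$ and $u\in\R$, $|\int e^{iuy}f(y\mid x,z)dy|\le L\exp(-|u|^\gamma/L)$.
\end{enumerate}
Let $\cP(\alpha,L)$ be the class of laws satisfying (C3), (C4) and (C5) for some $\beta\in\cB$. Define $\cS(\gamma,L)$ in the same way, with (C6) in place of (C5).

Condition (C1) holds for every smooth family that is real analytic and nonconstant in $x$ for each $(z,b)$. Condition (C2) is an identifiability condition, and (C3) allows both discrete and continuous $Z$. Conditions (C5) and (C6) are alternative smoothness requirements in $y$. Neither requires continuity in $(x,z)$. Heteroscedastic normal errors with variances bounded away from zero and infinity satisfy (C5) for every $\alpha$, and (C6) with $\gamma=2$.

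Under (C5), the appropriate measure of error is
\[
\rho_N(b,\beta)=\max_{\theta,z}\frac{|M(\theta,z,b)-M(\theta,z,\beta)|}{\omega_N(\theta,z,\beta)^\alpha},
\qquad N\asymp\frac{\log n}{\log\log n}.
\]
By Lemma \ref{le:geom} in the Appendix, different integer sequences $N$ of this order change $\rho_N$ only by bounded factors. Below, $P^n$ denotes the law of the observed sample and TV denotes total variation distance.

\begin{theorem}\label{th:holder}
Assume (C1), and let $\alpha>1$. There are constants $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item If $r\ge\alpha$, the estimator \eqref{eq:local}, which uses neither $\alpha$ nor $L$, satisfies
\[
\sup_{\cP(\alpha,L)}\pr\{\rho_N(\wh\beta,\beta)>C\}\le1/n.
\]
\item Let $P_0\in\cP(\alpha,L)$ have parameter $\beta$, and suppose that $f_0(y\mid x,z)\ge1/L$ for $|y|\le R+1$. For every $b\in\cB$ with $\rho_N(b,\beta)\le c$, there is a law $P_1\in\cP(\alpha,2L)$ with parameter $b$ and the same distribution of $(X,Z)$ such that
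\[
\sup_{x,z}\|(F_1-F_0)(\cdot\mid x,z)\|_\alpha\le C\rho_N(b,\beta),\qquad {\rm TV}(P_0^n,P_1^n)\le1/n.
\]
\end{enumerate}
\end{theorem}
Appendix \ref{ap:holder} contains the proof. The data therefore exclude every $b$ with $\rho_N(b,\beta)>C$, and cannot exclude any $b$ with $\rho_N(b,\beta)\le c$, even when the design is known. Under (C2), Lemma \ref{le:geom} gives
\begin{equation}\label{eq:sandwich}
cN^\alpha|b-\beta|\le\rho_N(b,\beta)\le CN^{k\alpha}|b-\beta|.
\end{equation}
Hence $\wh\beta-\beta=O_p\{(\log\log n/\log n)^\alpha\}$ in every model. Section \ref{sec:ex} computes exact exponents.

A minimax bound does not by itself contradict a limit theorem stated at each fixed law. The next result, proved in Appendix \ref{ap:rest}, does.

\begin{corollary}\label{co:point}
Assume (C1), and fix $\alpha>1$ and a design satisfying (C3). For every sequence of estimators $\check\beta_n$ there is a law in $\bigcup_L\cP(\alpha,L)$, with this design and with $\beta$ interior to $\cB$, under which $n^\delta(\check\beta_n-\beta)$ is unbounded in probability for every $\delta>0$.
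\end{corollary}

For a linear model and $\alpha=4$, these laws meet the conditions of Theorem 2.1 of Li, Ma and Wang (2026). Indeed, with a positive, rapidly decreasing, band-limited kernel their score is well defined. For small bandwidths their population equation has a negative definite Jacobian near $\beta$, and a unique root there. That theorem is therefore false as stated. Its proof applies the cancellation identity for analytic functions to squared moduli, which are not analytic, and so misses the growth of the variance as the bandwidth shrinks.

Polynomial rates return under (C6). We assign degree $\infty$ to an entire function that is not a polynomial, and put
\[
\lambda=1-1/\gamma,\qquad \zeta(D)=\min(1/2,\ \lambda/D),\qquad \zeta(\infty)=0.
\]

\begin{theorem}\label{th:super}
Assume (C1) and (C2), and let $\gamma>1$ and $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item If $m$ is a polynomial in $x$ of degree at most $D$, then for large $n$ the estimator \eqref{eq:global} satisfies
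\[
\sup_{\cS(\gamma,L)}\pr\{|\wt\beta-\beta|>n^{-\zeta(D)+\delta}\}\le1/n.
\]
\item Suppose that $m$ extends continuously to $\mathbb C^d\times\cZ\times\cB$ and is entire in $x$. Let $\beta$ be interior to $\cB$, and let $m(\cdot,z,\beta)$ have degree at least $D\in\{1,2,\dots,\infty\}$ for every $z$. Let $L$ exceed a constant $L_0(\tau)$, and fix a design satisfying (C3). For every sequence with $|b_n-\beta|\le n^{-\zeta(D)-\delta}$, there are laws $P_0,P_{1n}\in\cS(\gamma,L)$ with this design and with parameters $\beta,b_n$ such that ${\rm TV}(P_0^n,P_{1n}^n)\to0$.
\end{enumerate}
In particular, if $m$ is as in (b) and has degree $D$ for every $(z,b)$, then
\[
\inf_{\check\beta}\sup_{\cS(\gamma,L)}E|\check\beta-\beta|=n^{-\zeta(D)+o(1)}.
\]
\end{theorem}
Appendix \ref{ap:super} contains the proof. The exponent depends on neither $d$ nor $\Sigma$, and it equals $1/(2D)$ when $\gamma=2$. Since the direction of $b_n-\beta$ is arbitrary, it applies to each coefficient separately.

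\subsection{When $\Sigma$ is unknown}\label{sec:sigma}
With a fixed number, at least two, of normal replicates per subject, take $W$ to be their average and estimate $\Sigma$ from the within-subject deviations. These deviations are independent of $(W,Z,Y)$ and their law involves only $\Sigma$, so the lower bounds are unchanged. The upper bounds also persist.

\begin{theorem}\label{th:sigma}
Let $\wh\Sigma$ be nonnegative definite with $\wh\Sigma-\Sigma=O_p(n^{-1/2})$ uniformly over the class considered, and use $\wh\Sigma$ in $\wh E$. Then Theorems \ref{th:holder}(a) and \ref{th:super}(a) hold with $o(1)$ in place of the probability bound $1/n$.
\end{theorem}
The proof is in Appendix \ref{ap:rest}.

\section{Examples}\label{sec:ex}
For one mismeasured covariate and no $Z$, the quantity $\rho_N$ has an explicit form. Let $\theta_1,\dots,\theta_s$ be the critical points of $M(\cdot,\beta)$ in $[0,\pi]$. They correspond to the two endpoints of the support and to the critical points of $m_\beta$. Let $k_i\ge2$ be the order of the zero of $M(\cdot,\beta)-M(\theta_i,\beta)$ at $\theta_i$.

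\begin{proposition}\label{pr:jet}
Assume (C1) and (C2), fix $\beta$, and put $\Delta=M(\cdot,b)-M(\cdot,\beta)$. Uniformly in $b\in\cB$ and large $N$,
\[
\rho_N(b,\beta)\asymp N^\alpha|b-\beta|+\sum_{i=1}^s\ \sum_{0\le j<\alpha(k_i-1)}N^{\alpha k_i-j}|\Delta^{(j)}(\theta_i)|.
\]
\end{proposition}
The proof is in Appendix \ref{ap:rest}. Table \ref{tab} applies the results with $\cB$ a small ball about a point where $\beta_1\ne0$. Its first three rows are the models in Simulations 1--4 of Li, Ma and Wang (2026).

\begin{table}[ht]\centering
\caption{Optimal rates, with $N=\log n/\log\log n$.}\label{tab}
\medskip
\begin{tabular}{llll}\toprule
$m(x,\beta)$&Support&Under (C5)&Under (C6), $\gamma=2$\\\midrule
$\beta_0+\beta_1x$&any interval&$N^{-2\alpha}$&$n^{-1/2+o(1)}$\\
$\beta_0+\beta_1x^2$&$[0.5,2]$&$N^{-2\alpha}$&$n^{-1/4+o(1)}$\\
$\beta_0+\beta_1\sin(\beta_2x)$&$[\pi/5,6\pi/5]$&$N^{-2\alpha}$&$n^{-o(1)}$\\
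$\beta_0+\beta_1x^2$&$[0,1]$&$\beta_0$: $N^{-4\alpha}$&$n^{-1/4+o(1)}$\\
&&$\beta_1$: $N^{-\max(2\alpha,4\alpha-4)}$&\\\bottomrule
\end{tabular}
\end{table}

In the first two rows the only critical points are the endpoints. Both have $k_i=2$, and the values of $m_b$ there determine $b$. Thus $\rho_N\asymp N^{2\alpha}|b-\beta|$.

The third row is evaluated at $\beta=(-1,1,1)$. There is one further critical point, at $x=\pi/2$, also of order two. The gradients $(1,\sin x,x\cos x)$ at the three points have determinant $(\pi/5)\cos(\pi/5)\{5\sin(\pi/5)-7\}\ne0$, so the same conclusion holds.

In the last row the endpoint $x=0$ has order four, and
\[
\rho_N\asymp N^{4\alpha}|b_0-\beta_0|+N^{\max(2\alpha,4\alpha-4)}|b_1-\beta_1|.
\]
Placing an endpoint at the vertex of the parabola doubles the exponent for the intercept.

\section{Discussion}
With normal measurement error, the accuracy of single-level quantile regression depends on the regression function in two ways. Local flatness governs it under H\"older smoothness, and growth in the complex domain governs it under supersmoothness. Analyticity of the regression function does not give a root-$n$ rate in either case.

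Our lower bounds extend to every larger model, including models that permit unbounded covariates. Our upper bounds need bounded covariates, and the local estimator uses the support. The tuning constants were chosen to simplify the proofs, and we make no claim about finite-sample performance. We have not derived limit distributions or the exact $n^{o(1)}$ factors in Theorem \ref{th:super}.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
Constants $c,C$ may change from line to line. They do not depend on $n$, $N$, $(\theta,z,b)$, or the law within the class. After multiplication by a cutoff, we may take $m$ to be smooth on the whole real space, with bounded derivatives. In both classes $f$ is bounded, so (C4) implies
\begin{equation}\label{eq:slope}
F(m_b\mid x,z)-\tau=\vartheta\,(m_b-m_\beta)(x,z),\qquad c\le\vartheta=\vartheta(x,z,b)\le C.
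\end{equation}

We use one classical fact about polynomials. There is $C_0=C_0(d)\ge1$ such that, for a polynomial $p$ of degree at most $N\ge1$, any two of the following are within a factor $C_0^N$ of each other:
\begin{equation}\label{eq:norms}
\|p\|_{L^2(\cX)},\qquad \max_\cX|p|,\qquad \textstyle\sum|\text{coefficients of }p|,\qquad \exp\langle\log|p|\rangle_1.
\end{equation}
Here $\langle\cdot\rangle_t$ is the average over the torus $|x_1|=\dots=|x_d|=t$ in $\mathbb C^d$. The first three are compared by expansion in Legendre polynomials, and the last two by the inequalities of Mahler (1962).

\subsection{Auxiliary lemmas}
\begin{lemma}\label{le:geom}
Under (C1), the integer $k$ of Section \ref{sec:method} exists. For large $N$, uniformly in $(\theta,z,b)$, the function $\omega=\omega_N(\cdot,z,b)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $cN^{-k}\le\omega(\theta)\le C/N$.
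\item For $u\in\R^d$, both $|M(\theta+u/N)-M(\theta)|$ and $\omega(\theta+u/N)$ are at most $C\omega(\theta)(1+|u|)^{k+1}$.
\item Given $A,\delta>0$, there is $\eta>0$ such that, for large $N$, the set $\{|u|\le A:|M(\theta+u/N)-M(\theta)|\le\eta\omega(\theta)\}$ has measure at most $\delta$.
\item If $\rho_N(b,\beta)\le C_1$ and $N$ is large in terms of $C_1$, then $\omega_N(\theta,z,b)/\omega_N(\theta,z,\beta)\in[1/2,2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\cos(\theta_l+t_l)-\cos\theta_l=c_lt_l^{e_l}\{1+O(t_l)\}$, with $c_l\ne0$ and $e_l\in\{1,2\}$. Among the nonconstant monomials in the Taylor series of $m$ at $\cos\theta$, take those whose exponent $j$ minimizes $\sum e_lj_l$. They give distinct monomials of lowest degree in $t$, which cannot cancel. So $M$ has a nonzero derivative of positive order at each point. By compactness, there are $k$ and $c$ such that at each point some derivative of order between $1$ and $k$ has modulus at least $c$.

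Taylor's formula gives
\[
M(\theta+u/N)-M(\theta)=p(u)+O(N^{-k-1}|u|^{k+1}),
\]
where $p$ has degree at most $k$ and $\|p\|:=\max_{|u|\le1}|p(u)|\ge cN^{-k}$. Hence $\omega(\theta)=\|p\|\{1+O(1/N)\}$. This proves (i) and the first bound in (ii). The second follows from the first by the triangle inequality.

For large $N$, the set in (iii) lies in $\{|u|\le A:|p(u)|\le3\eta\|p\|\}$. The polynomials of degree at most $k$ and norm one form a compact set, and each vanishes only on a null set. The measure therefore tends to zero with $\eta$, uniformly in $p$.

For (iv), part (ii) shows that the two oscillations differ by at most $CC_1\omega_N(\theta,z,\beta)^\alpha$. Now use (i) and $\alpha>1$.
\end{proof}

\begin{lemma}\label{le:corr}
Fix $C_1,\delta>0$. Consider a nonrandom family of at most $n^{C_1}$ functions $g$. Let each be a polynomial in $x$ of degree at most $D_g$, where $1\le D_g\le C_1\log n/\log\log n$, and let $\|g\|_\infty$ be its supremum norm on $\cX\times\cZ\times\R$. For large $n$, with probability at least $1-1/n$,
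\[
|\wh Eg-Eg|\le n^{-1/2+\delta}D_g^{D_g/2}\|g\|_\infty\quad\text{for all }g.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:norms} and the moments of the normal law,
\begin{equation}\label{eq:env}
|\cC g(w,z,y)|\le C^{D_g}(|w|+D_g^{1/2})^{D_g}\|g\|_\infty.
\end{equation}
For fixed $a\ge2$, the Marcinkiewicz--Zygmund inequality bounds the $L^a$ norm of $\wh Eg-Eg$ by $n^{-1/2}C_a^{D_g}D_g^{D_g/2}\|g\|_\infty$. Here $C_a^{D_g}=n^{o(1)}$. Apply Markov's inequality and a union bound, with $a\delta>C_1+1$.
\end{proof}

The next lemma is the usual moment matching bound; compare Wu and Yang (2020). Let $\phi$ be the $N(0,\Sigma)$ density. Let $\mathbb P_N\subset L^2(\cX)$ be the space of polynomials of degree at most $N$, with Lebesgue measure on $\cX$.

\begin{lemma}\label{le:match}
If $g$ is bounded, vanishes outside $\cX$ and is orthogonal to $\mathbb P_N$, then
\[
\Big(\int|\phi*g|\Big)^2\le\int\frac{(\phi*g)^2}{\phi}\le\frac{C^N}{N!}\|g\|_\infty^2.
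\]
\end{lemma}
\begin{proof}
The first inequality is Cauchy--Schwarz. The middle term equals $\iint g(x)g(x')\exp(x^{\rm T}\Sigma^{-1}x')\,dx\,dx'$. The terms of order at most $N$ in the exponential series integrate to zero, and the rest give the bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:holder}}\label{ap:holder}
Put $s(\theta)=\prod_l|\sin\theta_l|$ and $s_N(\theta)=\prod_l(|\sin\theta_l|+1/N)$. Working in each coordinate gives
\begin{equation}\label{eq:jac}
s(\theta+u/N)\le s_N(\theta)(1+|u|)^d,\qquad \int_{|u|\le1}s(\theta+u/N)du\ge cs_N(\theta).
\end{equation}

\paragraph{Part (a).}
\emph{Step 1: bias.} Let $E_{\theta,z}$ denote expectation after reweighting by $J_{\theta,z}/EJ_{\theta,z}$, and put $S(\theta,z,b)=E_{\theta,z}\Psi$. Substitute $x=\cos\theta'$, and unfold the integral from $[0,\pi]^d$ to a full period. Under $E_{\theta,z}$ we may then write $X=\cos(\theta+u/N)$, where the law of $(u,Z)$ on $|u|\le\pi N$, $|z'-z|\le N^{-kr}$ is proportional to
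\[
\prod_lJ(u_l/N)\ s(\theta+u/N)\ \mu\{\cos(\theta+u/N)\mid z'\}\,du\,P_Z(dz').
\]
We have $J(t/N)\le C(1+|t|)^{-2\nu}$ for $|t|\le\pi N$, and $J(t/N)\ge c$ for $|t|\le1$. By (C3) and \eqref{eq:jac}, the density of $u$ is at most $C(1+|u|)^{d-2\nu}$, and
\begin{equation}\label{eq:mom}
E_{\theta,z}(1+|u|)^{(k+1)r}\le C,\qquad EJ_{\theta,z}\ge cN^{-2d-qkr}.
\end{equation}

Jackson's approximation theorem gives $\wt m(X)=m_b(X,Z)+O(N^{-kr})$ on the support of the weight. Also $N^{-kr}\le C\omega^\alpha$ by Lemma \ref{le:geom}(i). Let $t=\{\wt m(X)-M\}/\omega$. By Lemma \ref{le:geom}(ii), $|t|\le C(1+|u|)^{k+1}$.

Now $E(\Psi\mid X,Z)+\tau$ is the Lagrange interpolant of $F(\cdot\mid X,Z)$ at the nodes $M+j\omega$, evaluated at $M+t\omega$. Interpolation reproduces the Taylor polynomial of $F$ at $M$ of degree $\lceil\alpha\rceil-1\le r-1$. By (C5), the interpolation error is therefore at most $C\omega^\alpha(1+|t|)^r$. Using \eqref{eq:mom}, we obtain
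\begin{equation}\label{eq:bias}
S(\theta,z,b)=E_{\theta,z}\{F(m_b\mid X,Z)-\tau\}+O\{\omega_N(\theta,z,b)^\alpha\}.
\end{equation}

\emph{Step 2: the scores at $\wh\beta$.} The functions $J_{\theta,z}$ and $J_{\theta,z}\Psi$ have degree at most $(d\nu+r)N\le\log n/(2\log\log n)$. They are bounded by a fixed power of $N$. Lemma \ref{le:corr} and \eqref{eq:mom} show that, with probability at least $1-1/n$, $|\wh S-S|\le n^{-1/5}$ throughout the nets. We work on this event.

Let $b^\circ$ be a net point within $1/n$ of $\beta$. By \eqref{eq:slope} and \eqref{eq:bias}, $|\wh S(\theta,z,b^\circ)|\le C\omega_N(\theta,z,b^\circ)^\alpha$. The criterion in \eqref{eq:local} is thus at least $\alpha-C/\log N$ at $b^\circ$, and hence at $\wh\beta$. Since $\log(1/\omega_N)\le C\log N$, it follows that $|\wh S(\theta,z,\wh\beta)|\le C\omega_N(\theta,z,\wh\beta)^\alpha$. Therefore, at all net points,
\begin{equation}\label{eq:small}
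|E_{\theta,z}\{F(m_{\wh\beta}\mid X,Z)-\tau\}|\le C\omega_N(\theta,z,\wh\beta)^\alpha,
\end{equation}
where $\wh\beta$ is held fixed in the expectation.

\emph{Step 3: from averages to values.} Fix any $\theta_0$ and a net point $z$, and let $\Delta=M(\cdot,z,\wh\beta)-M(\cdot,z,\beta)$. Write
\[
\Delta(\theta_0+u/N)=p(u)+O(N^{-kr}|u|^{kr}),\qquad\deg p<kr.
\]
For $A\ge1$, let $B=\max_{|u|\le A}|p(u)|$. Rescaling by $A$ and using equivalence of norms gives, for $|u^*|\le2A$,
\[
|p(u^*+u)-p(u^*)|\le CBA^{-1}|u|(1+|u|)^{kr-1},
\]
with $C$ independent of $A$. For large $n$ we can thus find $|u^*|\le2A$ such that $|p(u^*)|\ge B/2$ and $\theta^*=\theta_0+u^*/N$ is a net point modulo $2\pi$.

By \eqref{eq:slope} and \eqref{eq:mom}, the left side of \eqref{eq:small} at $(\theta^*,z)$ is at least
\[
cB/2-CB/A-C_AN^{-kr}.
\]
Fix $A$ so large that $C/A\le c/4$. Then Lemma \ref{le:geom}(ii) gives
\[
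|\Delta(\theta_0)|\le B\le C\omega_N(\theta^*,z,\wh\beta)^\alpha\le C\omega_N(\theta_0,z,\wh\beta)^\alpha.
\]
Moving $z$ by $1/n$ changes $\Delta$ and $\omega_N$ by $O(1/n)$, so the bound holds for all $z\in\cZ$. Hence $\rho_N(\beta,\wh\beta)\le C$, and Lemma \ref{le:geom}(iv) gives $\rho_N(\wh\beta,\beta)\le C$.

\paragraph{Part (b).}
Take $N=\lceil5\log n/\log\log n\rceil$. Fix $z$, and write $M=M(\cdot,z,b)$ and $\omega=\omega_N(\cdot,z,b)$. We identify functions on $\cX$ with functions of $\theta$ that are even and $2\pi$-periodic in each coordinate. All operations below preserve this class and are measurable in $z$.

\emph{Step 1: removing low moments locally.} Let
\[
\Gamma(\theta)=(2\pi)^{-d}\sum_{j\in\mathbb Z^d}e^{ij^{\rm T}\theta}\prod_l\chi(j_l/N),\qquad
\Pi g=\{\Gamma*(gs)\}\prod_l\frac{2\sin^2(2N\theta_l)}{|\sin\theta_l|}.
\]
The convolution is periodic, and each ratio is zero when $\sin\theta_l=0$. If $p\in\mathbb P_N$, then $p(\cos\theta)\{\Gamma*(gs)\}$ has trigonometric degree at most $3N$ in each coordinate. Since $2\sin^2(2N\theta_l)=1-\cos(4N\theta_l)$, integration over a period gives
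\[
\int p\,(\Pi g)\,s=\int p\,\{\Gamma*(gs)\}=\int p\,g\,s.
\]
Thus $g-\Pi g$, as a function of $x$, is orthogonal to $\mathbb P_N$.

By Poisson summation, $|\Gamma(u/N)|\le C_aN^d(1+|u|)^{-a}$ for $|u|\le\pi N$ and every $a$. The product in the definition of $\Pi$ is at most $C/s_N(\theta)$, because $\sin^2(2Nt)/|\sin t|\le\min(2N,1/|\sin t|)$. Hence \eqref{eq:jac} and Lemma \ref{le:geom}(ii) give
\begin{equation}\label{eq:Pi}
|\Pi g(\theta)|+\frac{|\Pi(\omega^\alpha g)(\theta)|}{\omega(\theta)^\alpha}\le C\int_{\R^d}\frac{|g(\theta+u/N)|}{(1+|u|)^{d+1}}du.
\end{equation}

\emph{Step 2: prescribing the values on the quantile surface.} Let $\psi:\R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. For a bounded function $a$ and $0<\eta\le1$, put
\[
G^0_a(\theta,y)=a(\theta)\omega(\theta)^\alpha\psi\Big\{\frac{y-M(\theta)}{\eta\omega(\theta)}\Big\},\qquad
G_a(\cdot,y)=G_a^0(\cdot,y)-\Pi G^0_a(\cdot,y).
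\]
Then $G_a\{\theta,M(\theta)\}=\omega(\theta)^\alpha(a-{\cal T}a)(\theta)$ for a linear operator $\cal T$. By \eqref{eq:Pi},
\[
|{\cal T}a(\theta)|\le C\|a\|_\infty\int\frac{I\{|M(\theta+u/N)-M(\theta)|\le\eta\omega(\theta+u/N)\}}{(1+|u|)^{d+1}}du.
\]
Choose $A$ so that the region $|u|>A$ contributes at most $\|a\|_\infty/4$. For $|u|\le A$ we have $\omega(\theta+u/N)\le C_A\omega(\theta)$. By Lemma \ref{le:geom}(iii), a small fixed $\eta$ makes this region contribute at most $\|a\|_\infty/4$ as well.

Thus $\|{\cal T}\|\le1/2$, and a Neumann series solves
\[
a-{\cal T}a=\mu(x\mid z)\{\tau-F_0(m_b\mid x,z)\}/\omega^\alpha.
\]
By \eqref{eq:slope} and Lemma \ref{le:geom}(iv), $\|a\|_\infty\le C\rho_N(b,\beta)$.

\emph{Step 3: the alternative law.} Define $F_1=F_0+G_a/\mu$. By construction, $F_1(m_b\mid x,z)=\tau$ for all $(x,z)$. Scaling gives $\|G_a^0(\theta,\cdot)\|_\alpha\le C\|a\|_\infty$. Applying \eqref{eq:Pi} to the $y$-derivatives and their increments gives the same bound for $G_a$. Hence $\|F_1-F_0\|_\alpha\le C\rho_N(b,\beta)$.

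The function $G_a$ vanishes for $|y|\ge R+1$. If the constant $c$ in the theorem is small, then $f_1\ge1/(2L)$ for $|y|\le R+1$. So $F_1$ is a distribution function and $P_1\in\cP(\alpha,2L)$.

Given $Z=z$, the two densities of $(W,Y)$ differ by $\phi*\partial_yG_a(\cdot,y)$. The function $\partial_yG_a(\cdot,y)$ is bounded and orthogonal to $\mathbb P_N$. Lemma \ref{le:match} now gives
\[
{\rm TV}(P_0^n,P_1^n)\le Cn(C^N/N!)^{1/2}=n^{-3/2+o(1)}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{th:super}}\label{ap:super}
\paragraph{Part (a).}
The choices of $K$ and $T$ give $K^K=n^{1/D+o(1)}$, $T^K=n^{1/(\gamma D)+o(1)}$ and $C^K=n^{o(1)}$. By Fourier inversion and (C6),
\[
|E[H\{T(t-Y)\}\mid x,z]-F(t\mid x,z)|\le L\int_{|u|>T}\frac{e^{-|u|^\gamma/L}}{|u|}du\le1/n.
\]
Since $|H^{(j)}|\le C2^j$, for $|t|\le R$ we also have
\[
|Q(t,y)-H\{T(t-y)\}|\le C(2TR)^{K+1}/(K+1)!=n^{-\lambda/D+o(1)}.
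\]

The $j$th term of $\{Q(m_b,y)-\tau\}\xi_{b,b'}$ has degree at most $D(j+1)$, and is bounded by $C(2TR)^j/j!$. For $j\le K$, we have $j!\ge K^je^{-K}$ and $\{D(j+1)\}^{D(j+1)/2}\le n^{o(1)}K^{Dj/2}$. Apply Lemma \ref{le:corr} to these terms, with $\delta/4$ in place of $\delta$. With probability at least $1-1/n$, the total stochastic error is at most
\[
n^{-1/2+\delta/4+o(1)}\max(1,TK^{D/2-1})^K=n^{-\zeta(D)+\delta/4+o(1)}.
\]
On this event, each empirical moment in \eqref{eq:global} is within $\delta_n=n^{-\zeta(D)+\delta/2}$ of
\[
S(b,b')=E[\{F(m_b\mid X,Z)-\tau\}\xi_{b,b'}].
\]

The functions $\xi_{b,b'}$ are uniformly bounded and uniformly Lipschitz. Thus (C2) and (C3) imply $E\xi_{b,b'}^2\ge c$. For a net point $b^\circ$ within $1/n$ of $\beta$, equation \eqref{eq:slope} gives
\[
|S(b^\circ,b')|\le C/n,\qquad S(b,b^\circ)\ge c|b-b^\circ|-C/n.
\]
Comparing the criterion at $\wt\beta$ and at $b^\circ$ yields $c|\wt\beta-b^\circ|\le2\delta_n+C/n$. This proves (a).

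\paragraph{Part (b).}
The degree enters through the following lemma.

\begin{lemma}\label{le:div}
Under the assumptions of (b), fix $\kappa>1/D$, and let $K=\lceil\kappa N\rceil$. There is $C$ such that the following holds for $b$ in a neighbourhood of $\beta$, all $z\in\cZ$ and all $N\ge1$. Every bounded function $a$ on $\cX$ can be written as
\[
a=g_0+m(\cdot,z,b)^Kg_1,\qquad g_0,g_1\perp\mathbb P_N,\qquad \|g_0\|_\infty+\|g_1\|_\infty\le e^{CN}\|a\|_\infty.
\]
\end{lemma}
\begin{proof}
Write $m=m(\cdot,z,b)$ and $\Lambda(t)=\langle\log^+|m|\rangle_t$, the Nevanlinna characteristic of $m$. We first check that $\liminf_{t\to\infty}\Lambda(t)/\log t\ge D$ when $b=\beta$. If $m$ is a polynomial of degree $D'\ge D$ with top homogeneous part $m^*$, Jensen's formula on complex lines through the origin gives
\[
\Lambda(t)\ge D'\log t+\langle\log|m^*|\rangle_1.
\]
If $m$ is not a polynomial, the Poisson inequality in each variable gives $3^d\Lambda(t)\ge\log\max_{|x|\le t/2}|m|$, the maximum being over complex $x$. Cauchy's estimates then show that $\Lambda(t)/\log t\to\infty$.

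For each $z$ there is consequently $t\ge1$ with
\begin{equation}\label{eq:growth}
\kappa\{\Lambda(t)-\log R\}>1+\log(C_0^2t).
\end{equation}
This condition is open in $(z,b)$. By compactness, finitely many values of $t$ serve for all $z$ and all $b$ near $\beta$. Constants may therefore depend on $t$.

Let $\Pi_N$ be the orthogonal projection onto $\mathbb P_N$. Define ${\cal A}:\mathbb P_N\to L^2(\cX)$ by ${\cal A}p=pm^K-\Pi_N(pm^K)$. We claim that
\begin{equation}\label{eq:inj}
\|{\cal A}p\|_{L^2}\ge e^{-CN}\|p\|_{L^2}.
\end{equation}
Let $\|p\|_{L^2}=1$, and let $g={\cal A}p$, which is an entire function. On the complex polydisc $|x|\le t$, the comparison \eqref{eq:norms} gives $|p|\le(C_0t)^N$ and $|\Pi_N(pm^K)|\le R^K(C_0t)^N$. If $|g|\le1$ on this polydisc, then
\[
|p|\max(1,|m|)^K\le2R^K(C_0t)^N
\]
there. Take logarithms and average over the torus of radius $t$. Subharmonicity and \eqref{eq:norms} give $\langle\log|p|\rangle_t\ge\langle\log|p|\rangle_1\ge-N\log C_0$. Thus
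\[
K\{\Lambda(t)-\log R\}\le\log2+N\log(C_0^2t),
\]
which contradicts \eqref{eq:growth}. Hence $\max_{|x|\le t}|g|>1$.

Put $t'=2C_0t$. On $|x|\le t'$ we have $|g|\le e^{C_1N}$. The homogeneous part of $g$ of degree $j$ is therefore bounded by $e^{C_1N}(|x|/t')^j$. Truncate the Taylor series of $g$ at degree $AN$, where $A$ is an integer. The error is at most $e^{C_1N}(t')^{-AN}$ on $\cX$, and at most $e^{C_1N}2^{-AN}$ on $|x|\le t$. Applying \eqref{eq:norms} to the truncation gives
\[
1<(C_0t)^{AN}\|g\|_{L^2}+(2^{d/2}+1)e^{C_1N}2^{-AN}.
\]
A large fixed $A$ makes the last term at most $1/2$. This proves \eqref{eq:inj}.

Now set $g_1={\cal A}({\cal A}^*{\cal A})^{-1}\Pi_Na$ and $g_0=a-m^Kg_1$. Then $g_1\perp\mathbb P_N$. For $p\in\mathbb P_N$,
\[
\int m^Kg_1p=\int g_1\,{\cal A}p=\int ap,
\]
so $g_0\perp\mathbb P_N$. By \eqref{eq:inj}, $g_1={\cal A}p_1$ for a polynomial $p_1$ with $\|p_1\|_{L^2}\le e^{CN}\|a\|_\infty$. The bounds on the supremum norms follow from \eqref{eq:norms}.
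\end{proof}

We now construct the two laws. The density $f_*(y)=2(y-\sin y)/(\pi y^3)$ has characteristic function $(1-|u|)_+^2$. It satisfies $f_*(y)\asymp(1+|y|)^{-2}$ and $|f_*'|\le Cf_*$. Let $y_\tau$ be its $\tau$th quantile, and define $P_0$ by
\[
f_0(y\mid x,z)=f_*\{y-m_\beta(x,z)+y_\tau\}.
\]
This law lies in $\cS(\gamma,L)$ when $L$ exceeds a constant depending on $\tau$. Replacing $\beta$ by $b$ gives another law in the class, at chi-squared divergence at most $C|b-\beta|^2$. This proves (b) when $\zeta(D)=1/2$.

Otherwise $\zeta(D)=\lambda/D$. Choose $\kappa>1/D$ and $\eta>0$ so that $\lambda\kappa(1+\eta)<\lambda/D+\delta$. Put
\[
N=\Big\lceil\frac{(1+\eta)\log n}{\log\log n}\Big\rceil,\quad K=\lceil\kappa N\rceil,\quad h=K^\lambda,\quad
v(y)=\Big\{\frac{\sin(y/h)}{y/h}\Big\}^{K+2}.
\]
For large $n$, $v\ge2^{-K-2}$ on $[-R,R]$. Take $b=b_n$, apply Lemma \ref{le:div} to
\[
a=\mu(x\mid z)\{\tau-F_0(m_b\mid x,z)\}/v(m_b),
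\]
and define
\[
G(x,y)=\{g_0(x)+g_1(x)y^K\}v(y),\qquad F_1=F_0+G/\mu.
\]
The formulas in the proof of the lemma show that $G$ is measurable in $z$. We have $F_1(m_b\mid x,z)=\tau$, and $G\to0$ as $y\to\pm\infty$.

Note that $y^Kv(y)=h^K\sin^K(y/h)\{\sin(y/h)/(y/h)\}^2$, and that $\|a\|_\infty\le C2^K|b-\beta|$. Hence
\[
|\partial_yG|/\mu\le e^{CN}h^K|b-\beta|\,f_0(y\mid x,z).
\]
Here $h^K=n^{\lambda\kappa(1+\eta)+o(1)}$, so $h^K|b-\beta|$ tends to zero at a polynomial rate. Since $e^{CN}=n^{o(1)}$, for large $n$ we obtain
\begin{equation}\label{eq:dom}
|\partial_yG|/\mu\le\tfrac12\exp(-3^\gamma K)f_0(y\mid x,z).
\end{equation}

Thus $f_1\ge f_0/2$ is a density, and (C4) holds for $L\ge L_0(\tau)$. The Fourier transform of $\partial_yG$ in $y$ vanishes for $|u|>(K+2)/h$, and $(K+2)/h\le3K^{1/\gamma}$. By \eqref{eq:dom}, the characteristic function of $f_1$ is bounded in modulus by
\[
I(|u|\le1)+\exp(-3^\gamma K)I(|u|\le3K^{1/\gamma})\le4\exp(-|u|^\gamma).
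\]
Taking $L_0\ge4$, the resulting law $P_{1n}$ belongs to $\cS(\gamma,L)$.

Because $\cX$ is symmetric, $\int_\cX\phi(w-x)dx\ge c\phi(w)$. The density of $(W,Y)$ given $Z$ under $P_0$ is therefore at least $c\phi(w)(1+|y|)^{-2}$. The density under $P_{1n}$ differs from it by $\phi*\partial_yG(\cdot,y)$, and $\partial_yG(\cdot,y)\perp\mathbb P_N$. By Lemma \ref{le:match} and \eqref{eq:dom}, the chi-squared divergence for one observation is at most $C^N/N!=n^{-1-\eta+o(1)}$. Hence ${\rm TV}(P_0^n,P_{1n}^n)\to0$.

The statement about the risk follows from (a), the boundedness of $\cB$, and the two-point bound supplied by (b).\qed

\subsection{Remaining proofs}\label{ap:rest}
\begin{proof}[Proof of Corollary \ref{co:point}]
Consider all pairs $(\beta,F)$ in which $\beta\in\cB$, $F$ is a conditional distribution function with $\sup_{x,z}\|F\|_\alpha<\infty$, and $F(m_\beta\mid x,z)\equiv\tau$. They form a complete metric space under $|\beta-\beta'|+\sup_{x,z}\|F-F'\|_\alpha$. Let $\cal U$ be the subset where $\beta$ is interior and $f$ is bounded away from zero on $|y|\le R+1$, uniformly in $(x,z)$. It is open and contains the normal laws, so it is a nonempty Baire space. Each of its points satisfies the assumptions of Theorem \ref{th:holder}(b) for some $L$.

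Let ${\cal U}_j$ be the set of points of $\cal U$ at which $\pr(|\check\beta_n-\beta|>n^{-1/j})\le1/3$ for all $n\ge j$. Convergence in the metric implies convergence of $P^n$ in total variation, by Scheff\'e's lemma. Fatou's lemma then shows that ${\cal U}_j$ is closed in $\cal U$.

Given $P_0\in{\cal U}_j$, choose $b_n$ with $|b_n-\beta|=3n^{-1/j}$. The upper bound in \eqref{eq:sandwich}, which does not use (C2), gives $\rho_N(b_n,\beta)\to0$. Theorem \ref{th:holder}(b) provides $P_{1n}\to P_0$ in $\cal U$, with parameter $b_n$ and ${\rm TV}(P_0^n,P_{1n}^n)\le1/n$. The balls of radius $n^{-1/j}$ about $\beta$ and $b_n$ are disjoint, so $P_{1n}\notin{\cal U}_j$ for large $n$. Thus ${\cal U}_j$ has empty interior.

By Baire's theorem, some point of $\cal U$ lies in no ${\cal U}_j$. Any point at which $\check\beta_n-\beta=O_p(n^{-\delta})$ lies in ${\cal U}_j$ for all large $j$, and the result follows.
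\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sigma}]
The data enter both upper bound proofs only through Lemma \ref{le:corr}. On polynomials, $\cC=\exp(-\frac12\sum_{j,l}\Sigma_{jl}\partial_j\partial_l)$. Differentiate along the segment from $\Sigma$ to $\wh\Sigma$, and apply \eqref{eq:env} to the second derivatives of $g$. When $|\wh\Sigma-\Sigma|\le1$, this shows that $\wh Eg$ changes by at most
\[
|\wh\Sigma-\Sigma|\,C^{D_g}\|g\|_\infty\ n^{-1}\sum_{i=1}^n(|W_i|+D_g^{1/2})^{D_g}.
\]
There are $O(\log n)$ possible integer values of $D_g$. By Markov's inequality, with probability tending to one the last average is at most $n^{\delta/2}D_g^{D_g/2}$ for all of them. Hence the conclusion of Lemma \ref{le:corr} holds for every $\delta>0$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:jet}]
The critical points are isolated by Lemma \ref{le:geom}. Away from them $\omega_N\asymp1/N$. Near $\theta_i$ we have $|M'(\theta_i+t,\beta)|\asymp|t|^{k_i-1}$, so
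\[
\omega_N(\theta_i+t,\beta)\asymp N^{-1}(|t|+1/N)^{k_i-1}.
\]
Put $j_i=\lceil\alpha(k_i-1)\rceil$. Taylor's formula gives
\[
\Delta(\theta_i+t)=\sum_{j<j_i}\Delta^{(j)}(\theta_i)t^j/j!+O(|b-\beta||t|^{j_i}).
\]
Dividing each term by $\omega_N^\alpha$ proves the upper bound.

Conversely, $N^\alpha|b-\beta|\le C\rho_N$ by \eqref{eq:sandwich}. For $|t|\le1/N$, both $\Delta(\theta_i+t)$ and the remainder are therefore $O(\rho_NN^{-\alpha k_i})$. The same is then true of the Taylor polynomial. Equivalence of norms gives $|\Delta^{(j)}(\theta_i)|N^{-j}\le C\rho_NN^{-\alpha k_i}$ for $j<j_i$, which proves the lower bound.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Butucea, C. and Taupin, M.-L. (2008). New $M$-estimators in semi-parametric regression with errors in variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 393--421.
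\item Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I. \emph{Theory Probab. Appl.} 52, 24--39.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1184--1186.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\item Firpo, S., Galvao, A. F. and Song, S. (2017). Measurement errors in quantile regression models. \emph{J. Econometrics} 198, 146--164.
\item Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. \emph{Statist. Probab. Lett.} 68, 39--49.
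\item Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. \emph{Ann. Statist.} 36, 2110--2134.
\item He, X. and Liang, H. (2000). Quantile regression estimates for a class of linear and partially linear errors-in-variables models. \emph{Statist. Sinica} 10, 129--140.
\item Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Li, M., Ma, Y. and Wang, L. (2026). Quantile regression with measurement errors. arXiv:2607.00188.
\item Mahler, K. (1962). On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.} 37, 341--344.
\item Meister, A. (2007). Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16, 63--76.
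\item Schennach, S. M. (2008). Quantile regression with mismeasured covariates. \emph{Econometric Theory} 24, 1010--1043.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.
\item Wang, H. J., Stefanski, L. A. and Zhu, Z. (2012). Corrected-loss estimation for quantile regression with covariate measurement errors. \emph{Biometrika} 99, 405--421.
\item Wei, Y. and Carroll, R. J. (2009). Quantile regression with measurement error. \emph{J. Amer. Statist. Assoc.} 104, 1129--1143.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\end{list}
\end{document}
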